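# A Direct Proof of Maximum Persistency by Iterative Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhovtsov, Swoboda and Savchynskyy showed that iterative pruning with a linear programming relaxation finds the maximum strictly improving subset-to-one substitution of a graphical model. We give a short self-contained proof, both for their generic algorithm and for its version with reduced costs. The generic case takes one paragraph and one displayed inequality. For the reduced costs, a single rerouting of edge mass replaces LP duality and two case analyses. We also show by small examples that two of the original statements need correction: the relaxation cannot be an arbitrary outer polytope, and one implication of the reduction theorem is false. The guarantees of the algorithms on the local polytope remain intact.

## 1 Introduction

*Energy minimization*, or *MAP inference*, in a pairwise graphical model asks for a labeling $x$ that minimizes

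$$E_f(x)=f_\varnothing+\sum_{v\in\mathcal V}f_v(x_v)+\sum_{uv\in\mathcal E}f_{uv}(x_u,x_v).\tag{1}$$

Although the problem is NP-hard, one can often certify in polynomial time that certain labels occur in no minimizer. Such certificates are known as *persistencies*.

The method of Shekhovtsov, Swoboda and Savchynskyy [1] first proposes to eliminate all labels outside a test labeling. It then repeatedly solves a relaxed problem and withdraws the proposals that appear in its solutions. Their main theorem [1, Thm. 4.6] says that the surviving proposals form the largest set that the relaxation can certify within the given class of substitutions. This note simplifies the proof.

### 1.1 Related Work

**Classical persistency criteria** include dead-end elimination [4], roof duality [5] and auxiliary submodular problems [6]. Shekhovtsov [2] unified them through *relaxed-improving mappings*. He also posed the maximum persistency problem and solved it for subset-to-one mappings by one large linear program.

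**Pruning methods** solve a sequence of ordinary relaxations instead. Swoboda et al. [3] prove maximality when whole variables are pruned, and [1] treats individual labels. The proof in [1] imports its key step from [2, Thm. 3(b)].

**The reduced verification problem** of [1, §6] underlies the efficient algorithm of that paper. Its analysis applies a dual characterization [2, Thm. 1] in two separate reduction lemmas. We know of no later simplification of either proof.

### 1.2 Contribution

We prove maximality for both the original and the reduced costs, using no result of [1] or [2]. For the original costs our proof condenses known ingredients, which we identify in §3.2. For the reduced costs, which account for most of the original analysis, the argument is different and entirely primal. Wherever our statements are narrower than those printed in [1], we give a counterexample to the printed version.

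## 2 Work Overview

### 2.1 Notation

Each node $v$ has a finite label set $\mathcal X_v$. The costs in (1) form a vector $f\in\mathbb R^{\mathcal I}$, with one coordinate for the constant, one for each label $(v,i)$, and one for each label pair $(uv,ij)$. We denote the basis vectors by $e_\varnothing$, $e_{v,i}$ and $e_{uv,ij}$.

The *local polytope* $\mathcal L$ consists of all $\mu\ge0$ with $\mu_\varnothing=1$ such that every $\mu_v$ sums to one and every matrix $\mu_{uv}$ has row sums $\mu_u$ and column sums $\mu_v$. It contains the *marginal polytope* $\mathcal M$, the convex hull of the indicator vectors of labelings. We write $\operatorname{supp}\mu=\{(v,i)\mid\mu_v(i)>0\}$.

### 2.2 Subset-to-One Substitutions

Fix a *test labeling* $y$ and let $\mathcal Y^0=\{(v,i)\mid i\ne y_v\}$. A set $\mathcal Y\subseteq\mathcal Y^0$ defines a *substitution* $p$, with $p_v(i)=y_v$ for $(v,i)\in\mathcal Y$ and $p_v(i)=i$ otherwise. These substitutions form the class $\mathcal P^{2,y}$. The *linear extension* $P$ of $p$ moves mass accordingly:

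$$Pe_\varnothing=e_\varnothing,\qquad Pe_{v,i}=e_{v,p_v(i)},\qquad Pe_{uv,ij}=e_{uv,\,p_u(i)p_v(j)}.$$

Throughout, $(\mathcal Z,q,Q)$ is a second triple of the same kind as $(\mathcal Y,p,P)$, and $q\le p$ means $\mathcal Z\subseteq\mathcal Y$. In that case $p_v(q_v(i))=p_v(i)$ for every label, so

$$q\le p\ \Longrightarrow\ PQ=P.\tag{2}$$

### 2.3 Relaxations

A *relaxation* is a compact set $\Lambda\supseteq\mathcal M$ such that, for all $\mathcal Y\subseteq\mathcal Y^0$ and $\mu\in\Lambda$,

$$P\mu\in\Lambda,\tag{3a}$$

$$P\mu=\mu\iff\operatorname{supp}\mu\cap\mathcal Y=\varnothing.\tag{3b}$$

Every $\mu\in\mathcal L$ satisfies (3b). Indeed, $P\mu$ has no mass on $\mathcal Y$. Conversely, if $\mu$ has no mass on $\mathcal Y$, the corresponding rows and columns of its edge matrices vanish, and nothing moves.

Moving the mass of a distribution along $p$ commutes with taking marginals. Hence (3a) holds for $\mathcal L$, for $\mathcal M$, and for every intermediate polytope defined by consistent distributions on clusters of nodes.

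Conditions (3) are left implicit in [1]. We show in §3.3 that neither can be omitted.

### 2.4 Verification and Maximum Persistency

The *verification problem* for $p$ is

$$\min_{\mu\in\Lambda}\langle g,\mu\rangle,\qquad g=(I-P)^{\mathsf T}f.\tag{4}$$

Following [1, 2], we call $p$ *strictly relaxed-improving*, written $p\in\mathbb S_f$, if the minimum is zero and $P$ fixes every minimizer. Fixed points of $P$ exist in $\Lambda$ and all have value zero. An equivalent condition is therefore

$$\langle f,\mu-P\mu\rangle>0\quad\text{for all }\mu\in\Lambda\text{ with }P\mu\ne\mu.\tag{5}$$

Applied to indicator vectors, (5) shows that no optimal labeling uses a label of $\mathcal Y$. The *maximum persistency problem* is to maximize $|\mathcal Y|$ over $p\in\mathbb S_f\cap\mathcal P^{2,y}$.

### 2.5 Work Outline

The main theorem is proved in §3 and extended to reduced costs in §4. In §5 we recover the guarantees for early pruning and for suboptimal dual solvers.

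## 3 Generic Persistence Algorithm

### 3.1 Algorithm and Maximality

> **Algorithm 1: Iterative pruning** [1]
>
> 1. Set $\mathcal Y:=\mathcal Y^0$.
> 2. Let $\mathcal O$ be the union of $\operatorname{supp}\mu$ over all minimizers $\mu$ of (4).
> 3. If $\mathcal O\cap\mathcal Y=\varnothing$, return $p$.
> 4. Prune: set $\mathcal Y:=\mathcal Y\setminus\mathcal O$ and go to step 2.

**Theorem 3.1 (Maximality).** For every $f$, $y$ and relaxation $\Lambda$, Algorithm 1 stops after at most $|\mathcal Y^0|$ prunings. It returns the maximum of $(\mathbb S_f\cap\mathcal P^{2,y},\le)$, which is the unique solution of the maximum persistency problem.

*Proof.* Each pruning shrinks $\mathcal Y$, which gives the bound. When the algorithm stops, $P$ fixes every minimizer by (3b), so the minimum is zero and $p\in\mathbb S_f$. Now take any $q\in\mathbb S_f\cap\mathcal P^{2,y}$. Initially $\mathcal Z\subseteq\mathcal Y$. As long as this inclusion holds, every minimizer $\mu$ of (4) satisfies, by (3a) and (2),

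$$0\ \ge\ \langle g,\mu-Q\mu\rangle=\langle f,\mu-Q\mu\rangle-\langle f,P\mu-PQ\mu\rangle=\langle f,\mu-Q\mu\rangle.$$

Condition (5) for $q$ forces $Q\mu=\mu$, so $\operatorname{supp}\mu$ misses $\mathcal Z$. Thus no label of $\mathcal Z$ is ever pruned, and the final $\mathcal Y$ contains $\mathcal Z$. ∎

The proof does not refer to edges, so it applies to models of any order. It also allows step 4 to remove any nonempty part of $\mathcal O\cap\mathcal Y$.

Membership of $(v,i)$ in $\mathcal O$ can be decided by maximizing $\mu_v(i)$ over the optimal face. The algorithm is therefore polynomial for rational costs whenever $\Lambda$ has a rational linear description of polynomial size.

### 3.2 Comparison to Previous Work

The derivation in [1] passes through four preparatory statements (4.2–4.5), the imported theorem [2, Thm. 3(b)], a corollary of that theorem and an invariance lemma. The paragraph above, together with the observation (3b), replaces this chain.

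Its ingredients are not new. The fact that $Q$ fixes the minimizers is the content of [2, Thm. 3(b)]. The cancellation based on (2) and the comparison of $\mu$ with $Q\mu$ both occur in the appendix of [1], where they serve the reduction and the speed-ups. The invariant has a precursor in [3, Thm. 2].

### 3.3 Necessity of the Assumptions

According to [1], the theorem holds for any polytope $\Lambda\supseteq\mathcal M$. The following examples refute this. In both, labels are binary, $y=0$, and unspecified costs are zero.

**Example 3.1 (without (3a), maximality fails).** Take a triangle and an isolated node $w$. Let $A(\mu)$ be the sum of $\mu_{uv}(0,0)+\mu_{uv}(1,1)$ over the three edges, and put

$$\langle f,\mu\rangle=2A(\mu)+\mu_w(1),\qquad \Lambda=\{\mu\in\mathcal L\mid A(\mu)+\mu_w(1)\ge1\}.$$

Every labeling has $A\ge1$, so $\mathcal M\subseteq\Lambda$. Up to a constant, the first iteration minimizes $\langle f,\mu\rangle$, which is at least $1$ on $\Lambda$. This value is attained with $\mu_w(1)=1$ and $\mu_{uv}(0,1)=\mu_{uv}(1,0)=\frac12$ on every edge. Hence $(w,1)$ is pruned. Yet $\mathcal Z=\{(w,1)\}$ gives $\langle f,\mu-Q\mu\rangle=\mu_w(1)$, so $q\in\mathbb S_f$.

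**Example 3.2 (without (3b), correctness fails).** Take one edge with $f_u(1)=f_v(1)=1$ and $f_{uv}(1,1)=-3$. Let $\Lambda$ require only that $\mu_\varnothing=1$ and that $\mu_u,\mu_v,\mu_{uv}$ are probability distributions. The unique minimizer in the first iteration has its node mass on $y$ and its edge mass on $(1,1)$. The algorithm stops at once and eliminates the optimal labeling $(1,1)$.

## 4 Verification Problem Reduction

From now on $\Lambda=\mathcal L$, as in the corresponding part of [1]. Call a label *kept* if it is not in $\mathcal Y$, and let $K_v\ni y_v$ be the set of kept labels at $v$. The vector $g$ vanishes on the constant coordinate, on kept labels and on pairs of kept labels.

The *reduced cost vector* $\bar g$ agrees with $g$ except on edges, where

$$\bar g_{uv}(i,j)=\min\Big\{g_{uv}(i,j),\ \min_{b\in K_v}g_{uv}(i,b)+\min_{a\in K_u}g_{uv}(a,j)\Big\}.\tag{6}$$

This equals $\min_{b\in K_v}g_{uv}(i,b)$ if $j$ is kept, $\min_{a\in K_u}g_{uv}(a,j)$ if $i$ is kept, and zero if both are. Thus (6) is the four-case definition of [1] written as one formula. In particular, $\bar g\le g$ and $P^{\mathsf T}\bar g=0$.

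**Theorem 4.1 (Reduction).**

(i) If $q\le p$ and $q\in\mathbb S_f$, then $q\in\mathbb S_{\bar g}$.

(ii) If $p\in\mathbb S_{\bar g}$, then $p\in\mathbb S_f$.

The idea is to read (6) as the price of the cheapest way to route a unit of mass from row $i$ to column $j$.

*Proof.* (i) The *routes* of a basis vector are the vector itself and, in the case of $e_{uv,ij}$, the vectors

$$e_{uv,ib}+e_{uv,aj}-e_{uv,ab}\qquad(a\in K_u,\ b\in K_v).$$

Since $g_{uv}(a,b)=0$, definition (6) says that $\langle\bar g,e\rangle$ is the least $g$-cost of a route of $e$. Let $T$ be the linear map that sends each basis vector to one of its cheapest routes.

Because $q$ fixes all kept labels, $Q$ maps routes of $e$ to routes of $Qe$. Hence

$$\langle\bar g,e\rangle=\langle g,Te\rangle,\qquad\langle\bar g,Qe\rangle\le\langle g,QTe\rangle.$$

Let $\mu\in\mathcal L$ with $Q\mu\ne\mu$. Subtract these relations, sum with the coordinates of $\mu$ as weights, and use (2):

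$$\langle\bar g,(I-Q)\mu\rangle\ \ge\ \langle g,(I-Q)T\mu\rangle=\langle f,(I-Q)T\mu\rangle.\tag{7}$$

Routes preserve row and column sums. So $T\mu$ has the node components of $\mu$, satisfies the equations of $\mathcal L$, and can be negative only on pairs of kept labels.

Let $\omega\in\mathcal L$ be uniform on every $K_v$ and every $K_u\times K_v$, so that $Q\omega=\omega$. For small $\varepsilon>0$, the point $\nu=\varepsilon T\mu+(1-\varepsilon)\omega$ lies in $\mathcal L$. Its support contains that of $\mu$, so $Q\nu\ne\nu$. By (5),

$$0<\langle f,(I-Q)\nu\rangle=\varepsilon\langle f,(I-Q)T\mu\rangle.$$

The left side of (7) is therefore positive, as required.

(ii) If $\mu\in\mathcal L$ and $P\mu\ne\mu$, then $0<\langle\bar g,\mu-P\mu\rangle=\langle\bar g,\mu\rangle\le\langle g,\mu\rangle$. ∎

The routes are the usual $2\times2$ exchanges of transportation problems. Restoring nonnegativity by adding a fixed point of the substitution is a device from the proof of [2, Thm. 1], where it prepares an application of LP duality.

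**Corollary 4.2.** For $\Lambda=\mathcal L$, Theorem 3.1 remains true when step 2 minimizes $\langle\bar g,\mu\rangle$.

*Proof.* Termination is unchanged. Since $(I-P)^{\mathsf T}\bar g=\bar g$, the stopping test gives $p\in\mathbb S_{\bar g}$, and hence $p\in\mathbb S_f$ by (ii). If $q\in\mathbb S_f$ and $q\le p$, then by (i) any $\mu$ whose support meets $\mathcal Z$ has a larger $\bar g$-cost than $Q\mu$. Such a $\mu$ is not a minimizer, so no label of $\mathcal Z$ is pruned. ∎

The reduction theorem of [1] also asserts the converse of (i) for every $q\le p$. The algorithms need it only for $q=p$, and in general it is false.

**Example 4.1.** Take one edge with $\mathcal X_u=\{0,1,2\}$, $\mathcal X_v=\{0,1\}$, $y=(0,0)$ and zero unary costs. Let $\mathcal Y=\{(u,1),(v,1)\}$. The following costs lead to this set after one pruning:

$$f_{uv}=\begin{pmatrix}0&3\\1&2\\-1&0\end{pmatrix},\quad\text{so that}\quad g_{uv}=\begin{pmatrix}0&3\\1&2\\0&1\end{pmatrix},\quad\bar g_{uv}=\begin{pmatrix}0&1\\1&2\\0&1\end{pmatrix}.$$

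For $\mathcal Z=\{(u,1)\}$ we have $\langle\bar g,\mu-Q\mu\rangle=\mu_u(1)$, so $q\in\mathbb S_{\bar g}$. However, $q$ turns the labeling $(1,1)$ of energy $2$ into $(0,1)$ of energy $3$, so $q\notin\mathbb S_f$.

## 5 Speed-ups and Suboptimal Dual Solvers

### 5.1 Early Pruning

The proof of Corollary 4.2 compares $\mu$ only with $Q\mu$. Maximality is therefore preserved if we also prune with minimizers of $\bar g$ over any subset of $\mathcal L$ that is closed under all substitutions $q\le p$. One example is the face that allows only the labels $x_v$ and $y_v$ at each node, for a given labeling $x$. This covers the negative-labeling and single-node prunings of [1, §8].

### 5.2 Stopping at an Arbitrary Dual Point

A *reparametrization* $h$ of $\bar g$ has edge terms $h_{uv}(i,j)=\bar g_{uv}(i,j)-\varphi_{uv}(i)-\varphi_{vu}(j)$. Its remaining terms are adjusted so that $\langle h,\mu\rangle=\langle\bar g,\mu\rangle$ on $\mathcal L$.

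Call $h$ *normalized* if every unary term, and every row and column of every edge term, has minimum zero. Any dual point can be normalized by moving row minima and then column minima to the nodes, and finally node minima to the constant.

**Proposition 5.1** (cf. [1, §7])**.** If $h$ is normalized and $h_v(i)>0$ for all $(v,i)\in\mathcal Y$, then $p\in\mathbb S_f$.

The proof is in Appendix A. Consequently, Algorithm 1 run with $\mathcal O=\{(v,i)\mid h_v(i)=0\}$ returns a correct, though possibly non-maximal, substitution after at most $|\mathcal Y^0|$ prunings. This holds however early the dual solver is stopped.

## 6 Conclusions and Outlook

Iterative pruning is maximal because a smaller improving substitution also improves the current verification cost, so no minimizer uses its labels. The reduced cost inherits this property because it is a minimum over routes and substitutions map routes to routes.

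Example 3.1 matters when pruning is combined with cutting planes. A single valid inequality can destroy maximality, whereas a family of inequalities that preserves (3a) cannot. It remains to be understood which relaxations tighter than $\mathcal L$ admit a useful analogue of the routes in §4.

## Appendix A: Proof for Dual Solvers

*Proof of Proposition 5.1.* We use the four-point argument of [1, §7]. At each node choose $z_v$ with $h_v(z_v)=0$. By assumption, $z_v$ is kept.

For an edge $uv$, choose $i$ and $j$ with $h_{uv}(i,z_v)=h_{uv}(z_u,j)=0$. By (6) and the special cases listed after it,

$$\bar g_{uv}(z_u,z_v)+\bar g_{uv}(i,j)\le\bar g_{uv}(i,z_v)+\bar g_{uv}(z_u,j).$$

The same inequality holds for $h$, because the terms in $\varphi$ cancel. Since $h_{uv}\ge0$, it gives $h_{uv}(z_u,z_v)=0$. Thus $h_\varnothing=E_h(z)=E_{\bar g}(z)=0$, and all coordinates of $h$ are nonnegative.

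If $\mu\in\mathcal L$ and $P\mu\ne\mu$, then $\mu$ has mass on a label of $\mathcal Y$, where $h$ is positive. Therefore $\langle g,\mu\rangle\ge\langle\bar g,\mu\rangle=\langle h,\mu\rangle>0$, which is (5). ∎
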